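# What Nearest-Neighbor Precision and Recall Measure in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precision and Recall (PR) of generative models are computed from nearest neighbors in high-dimensional embeddings, yet their consistency theory keeps the dimension fixed. We determine what these estimators converge to when the dimension, the sample size $N$ and the number of neighbors $k$ vary together. The data are two general signal distributions plus Gaussian noise of arbitrary covariance. We prove that the kNN and Coverage curves, with or without splitting, are those of an explicit experiment: neighbor labels are coin flips driven by the Bayes posterior of the two distributions after a Gaussian blur, whose width is fixed by $\log(N/k)$ and the noise spectrum. For a fixed signal with added noise features of covariance $\Gamma$, this gives three phases. The curves are universally consistent if and only if $k\to\infty$ and $\log(N/k)\gg\operatorname{tr}\Gamma^2$. Well below that threshold they reduce to a linear classifier, and for $k\log(N/k)\ll\operatorname{tr}\Gamma^2$ they declare every model perfect. We also show that Improved Precision and Recall obey a zero-one law at $k=N^{1/3}$ which does not depend on the model. With no fitted parameter, our formula matches sixteen published accuracy scores to within $0.04$.

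## 1 Introduction

### 1.1 Problem Statement

We consider the comparison of a target distribution $P$ with a generated distribution $Q$ through their PR curve. Sykes et al. (2025) estimate this curve by thresholding nearest-neighbor scores, and recover the usual scalar metrics as its extreme values.

Their results leave a puzzle. In dimension $64$, with $10^4$ samples, the nonparametric rate $N^{-1/(d+2)}$ is vacuous, but their kNN and Coverage curves are very accurate on shifted Gaussians. On Gaussians fitted to real embeddings, the same estimators degrade badly within a few dozen dimensions. We ask which quantity the estimators compute at such sample sizes, and when it equals the PR curve.

### 1.2 Context

PR curves were defined by Sajjadi et al. (2018) and linked to classification by Simon et al. (2019). The most common scalar versions are Improved Precision and Recall, or iPR (Kynkäänniemi et al., 2019), and Coverage (Naeem et al., 2020). Sykes et al. (2025) prove that the split kNN curve is consistent in fixed dimension, in the tradition of Cover and Hart (1967) and Stone (1977). They leave a finer asymptotic analysis of kNN open, and compare kNN, Coverage, iPR and the effect of splitting experimentally.

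High-dimensional anomalies of the scalar metrics are documented by Khayatkhoei and AbdAlmageed (2023) and Salvy et al. (2026). They are related to hubness (Newman et al., 1983; Radovanović et al., 2010). For classification, Hall et al. (2005) let $d\to\infty$ with $N$ fixed. Chen (2026) studies nearest-neighbor two-sample tests when $d$ is proportional to $\log N$.

The closest works concern kernel smoothing with $N=e^{\Theta(d)}$. Biroli and Mézard (2024) find a condensation threshold for kernel density estimators. Zavatone-Veth and Pehlevan (2024) argue, through a random energy model, that the Nadaraya–Watson estimator on the sphere rescales the argument of a single-index target. They leave rigorous error control and anisotropic data open.

### 1.3 Contributions and Link to Prior Works

Our main result, Theorem 3, identifies the limit of the kNN and Coverage curves. It covers anisotropic noise, bounded or growing $k$, and polynomial as well as exponential sample sizes. It determines the whole law of the score, and hence also the error of the ordinary kNN classifier. To our knowledge, no limit theorem of this scope was available for that classifier.

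Theorem 7 gives the necessary and sufficient condition that replaces Stone's condition $k/N\to0$ in the presence of noise features, and describes the curves far below it. Section 4 treats splitting, the scalar metrics and the KDE family. Section 5 compares the theory with the experiments of Sykes et al. (2025).

Several ingredients are borrowed. The data model is the information-plus-noise model used by El Karoui (2010) for kernel matrices. Ball probabilities are estimated by exponential tilting, as in Bahadur and Ranga Rao (1960) and in lossy coding (Dembo and Kontoyiannis, 2002). For $k=1$ and isotropic noise, our equation (3) coincides with the condensation threshold of Biroli and Mézard (2024). Asymptotics on the exponential scale do not suffice here, because the information may lie in a *vanishing* relative difference between two ball masses. The key step is to compute that difference with an error of smaller order than the signal.

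## 2 A Signal-Plus-Noise Framework for Nearest-Neighbor Curves

### 2.1 Notations

- Limits are taken as $N\to\infty$. Every other object may depend on $N$, unless it is said to be fixed.
- $\mathcal X$ and $\mathcal Y$ are independent training sets of $N$ i.i.d. points from $P$ and $Q$.
- $1\le k<N$ and $L=\log(N/k)$.
- $Z,Z'$ are independent with law $(P+Q)/2$, unless stated otherwise. Statements in $O_{\mathbb P}$ or $o_{\mathbb P}$ for this law also hold under $P$ and under $Q$.
- $\xi$ is an independent standard normal variable, with density $\varphi$ and tail function $\bar\Phi$.
- For laws on $[-\infty,\infty]$, $d_K(F,G)=\sup_J|F(J)-G(J)|$. Here and below, $J$ ranges over the half-lines $[x,\infty]$ and $(x,\infty]$ with $x\in[-\infty,\infty]$.

### 2.2 The Estimators

Precision at slope $\lambda\in(0,\infty)$ is $\alpha_\lambda(P,Q)=\min_f\{\lambda P(f=0)+Q(f=1)\}$, where $f$ ranges over binary classifiers. Recall is $\beta_\lambda=\alpha_\lambda/\lambda$.

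Sort the training points by increasing distance to a point $z$ and record their origins. This gives a *word* in the letters $\mathtt X$ and $\mathtt Y$. The two estimators of Sykes et al. (2025) studied here threshold a score $S$ computed from that word.

**kNN family.** Let $c_X,c_Y$ count the two letters among the first $k$, and set $S=\log(c_X/c_Y)$.

**Coverage family (Cov).** Let $c_X$ count the $\mathtt X$'s before the $k$-th $\mathtt Y$, let $c_Y$ count the $\mathtt Y$'s before the $k$-th $\mathtt X$, and set $S=\frac12\log(c_X/c_Y)$.

With splitting, the test points are $N$ fresh draws from each of $P$ and $Q$. Without splitting, they are the training points, each being its own first neighbor. Let $\hat F,\hat G$ be the empirical laws of $S$ on the two test sets. The estimated Precision is

$$\hat\alpha_\lambda=\mathcal A_\lambda(\hat F,\hat G),\qquad \mathcal A_\lambda(F,G):=\inf_J\{\lambda F(J^c)+G(J)\}.\tag{1}$$

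We call $\lambda\mapsto\mathcal A_\lambda(F,G)$ the *curve of a score* whose laws in the two classes are $F$ and $G$. If $F=G$, it is $\min(1,\lambda)$, the curve of a perfect model.

### 2.3 Resolution and the Blurred Experiment

Let $P_0,Q_0$ be distributions on $\mathbb R^d$, called the signals. Let $\Sigma\neq0$ be positive semidefinite with eigenvalues $s_j$. We study

$$P=P_0*\mathcal N(0,\Sigma),\qquad Q=Q_0*\mathcal N(0,\Sigma).\tag{2}$$

Spheres are null for $P$ and $Q$, so distance ties have probability zero.

**Definition 1 (Resolution).** Put $\rho_j=s_j/(s_j+h^2)$ and $\psi(\rho)=\rho^2-\rho-\log(1-\rho)$. The *resolution* is the unique $h>0$ such that

$$\frac12\sum_j\psi(\rho_j)=\log\frac Nk.\tag{3}$$

The *effective dimension* is $V=\sum_j\rho_j^2$.

The left side of (3) decreases from $\infty$ to $0$, so $h$ is well defined. The power series of $\psi$ gives

$$\tfrac32\rho^2\le\psi(\rho)\le\tfrac32\rho^2/(1-\rho),\qquad\text{hence}\qquad V\le\tfrac43L.\tag{4}$$

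We measure the signals with

$$\|a\|_h^2=a^\top(\Sigma+h^2I)^{-1}a,\qquad \|a\|_*^2=a^\top\Sigma(\Sigma+h^2I)^{-2}a\le\|a\|_h^2.$$

For independent $U,U'\sim(P_0+Q_0)/2$, set

$$\varepsilon=\mathbb E\big[\|U-U'\|_h^2+\|U-U'\|_*\big],\qquad\delta=\varepsilon/\sqrt V.$$

**Definition 2 (Blurred experiment).** Let $p_h,q_h$ be the densities of $P*\mathcal N(0,h^2I)$ and $Q*\mathcal N(0,h^2I)$. Put $\ell_h=\log(p_h/q_h)$ and $\eta_h=p_h/(p_h+q_h)$.

Draw $Z$ from $P$ (resp. $Q$), and then an infinite word of independent letters, each equal to $\mathtt X$ with probability $\eta_h(Z)$. Without splitting, prepend the letter $\mathtt X$ (resp. $\mathtt Y$). Let $F^*$ (resp. $G^*$) be the law of the score of this word, and set $\alpha^*_\lambda=\mathcal A_\lambda(F^*,G^*)$.

Only the classifier is blurred. The test point is drawn from the original distributions.

## 3 Theoretical Guarantees in High Dimension

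### 3.1 The Limit of the Estimated Curves

**Theorem 3.** *In model (2), assume that*

- *(A1) $V\to\infty$;*
- *(A2) $\varepsilon=O(1)$;*
- *(A3) either $k\delta^2\to0$, or $\sup_x\mathbb P(|\ell_h(Z)-x|\le\delta)\to0$.*

*Then, for kNN and Cov, with or without splitting, $d_K(\hat F,F^*)+d_K(\hat G,G^*)\to0$ in probability. In particular,*

$$\sup_{\lambda>0}\frac{|\hat\alpha_\lambda-\alpha^*_\lambda|}{1+\lambda}\to0\quad\text{in probability.}$$

*If $k\to\infty$, then $F^*$ and $G^*$ may be replaced by the laws, for $Z\sim P$ and $Z\sim Q$, of*

$$\ell_h(Z)+\frac{\sigma(\eta_h(Z))}{\sqrt k}\,\xi,\qquad
\sigma^2_{\rm kNN}(\eta)=\frac1{\eta(1-\eta)},\quad
\sigma^2_{\rm Cov}(\eta)=\frac{1+2\min(\eta,1-\eta)}{4\eta(1-\eta)}.\tag{5}$$

We write $\kappa=\sigma^2(1/2)$. Thus $\kappa=4$ for kNN and $\kappa=2$ for Cov.

Condition (A1) says that the noise is high-dimensional at scale $h$. For $\Sigma=I_d$, (4) shows that it holds whenever $d\to\infty$ and $k/N\to0$, with no relation between $d$ and $N$. Condition (A2) is a second-moment bound, and the signals need no density, smoothness or low-dimensional structure. Condition (A3) is automatic for bounded $k$. For larger $k$, it excludes near-atoms of the blurred score.

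The proof rests on two lemmas. The first shows that a nearest-neighbor ball weighs the two classes as a Gaussian kernel does. Let $B_t(z)$ be the smallest closed ball centered at $z$ with $N(P+Q)(B_t(z))=t$.

**Lemma 4 (Balls act as Gaussian kernels).** *Under (A1) and (A2), $\ell_h(Z)=O_{\mathbb P}(1)$, and for every fixed $K>0$:*

*(a) $\sup_{t\le Kk}|NP(B_t(Z))-t\,\eta_h(Z)|=O_{\mathbb P}(k\delta)$;*

*(b) $N(P+Q)\big(B_{Kk}(Z)\cap B_{Kk}(Z')\big)=o_{\mathbb P}(k)$;*

*(c) the squared radius of $B_{Kk}(Z)$ minus that of $B_k(Z)$ is $2h^2(\log K+o_{\mathbb P}(1))$.*

See Appendix A for the proof. The second lemma does not use model (2).

**Lemma 5 (From balls to curves).** *Let $k/N\to0$ and let spheres be null for $P$ and $Q$. Let $\eta=e^\ell/(1+e^\ell)$ with $\ell(Z)=O_{\mathbb P}(1)$. Suppose that (a), (b) and (A3) hold with $(\eta,\ell)$ in place of $(\eta_h,\ell_h)$, for some $\delta\to0$. Then the conclusions of Theorem 3 hold for $(\eta,\ell)$. If $k$ is constant, an error $o_{\mathbb P}(1)$ in (a) is enough.*

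See Appendix B for the proof.

**Proof of Theorem 3.** By (4), condition (A1) implies $k/N\to0$. Together with (A2) it implies $\delta\to0$. Lemma 4 supplies the remaining hypotheses of Lemma 5. ∎

**Remark 6 (The resolution is observable).** Let $r_n$ be the distance from a test point to its $n$-th neighbor in $\mathcal X\cup\mathcal Y$. If $k\to\infty$, the ball $B_{Kk}$ contains $k(K+o_{\mathbb P}(1))$ training points. Lemma 4(c) therefore gives

$$\frac{r_{2k}^2-r_k^2}{2\log2}=h^2(1+o_{\mathbb P}(1)).$$

One can thus report the scale at which a PR curve compares two distributions without knowing $\Sigma$.

### 3.2 Three Phases and a Sharp Consistency Criterion

Fix $m\ge1$ and distributions $P_0,Q_0$ on $\mathbb R^m$, and append noise features:

$$P=P_0\otimes\mathcal N(0,\Gamma),\qquad Q=Q_0\otimes\mathcal N(0,\Gamma),\qquad D=\operatorname{tr}\Gamma^2.$$

This is model (2) with $\Sigma=0\oplus\Gamma$. The true curve is $\alpha_\lambda(P_0,Q_0)$ for every $\Gamma$. After a rotation, both toy experiments of Sykes et al. (2025) have this form.

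**Theorem 7.** *Let $\|\Gamma\|_{\rm op}\le1$, $D\to\infty$ and $k/N\to0$. Consider kNN or Cov with splitting. All limits below are in probability.*

1. ***Consistent phase.*** *We have $\hat\alpha_\lambda\to\alpha_\lambda(P_0,Q_0)$ for every $\lambda\in(0,\infty)$ and every pair $(P_0,Q_0)$ if and only if*
$$k\to\infty\qquad\text{and}\qquad\frac{\log(N/k)}{\operatorname{tr}\Gamma^2}\to\infty.$$
*If the second condition fails, some pair with $\alpha_1=0$ has $\hat\alpha_1\ge\frac12-o_{\mathbb P}(1)$ along a subsequence.*

2. ***Linear phase.*** *Let $P_0,Q_0$ have finite second moments, and let $\theta=\int u\,d(P_0-Q_0)(u)$. Suppose that $L/D\to0$ and $kL/D\to\tau\in(0,\infty]$. If $\tau=\infty$, assume also that $\langle\theta,U\rangle$ has no atoms. Then $\hat\alpha_\lambda$ converges to the curve of the score*
$$\langle\theta,U\rangle+\sqrt{\frac{3\kappa}{4\tau}}\;\xi,\qquad U\sim P_0\ \text{ or }\ U\sim Q_0.$$

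3. ***Blind phase.*** *If $kL/D\to0$, then $\hat\alpha_\lambda\to\min(1,\lambda)$ for every pair with finite second moments.*

See Appendix C for the proof. The boundary $L\asymp D$ corresponds to $h\asymp1$ in Theorem 3.

**Remark 8.** With the recommended choice $k=\sqrt N$, the curves are blind for $N\ll(D/\log D)^2$. Beyond that size they test a single direction, the difference of the means, as long as $\log N\ll D$. For isotropic shifted Gaussians that direction is optimal. This explains why the usual benchmark escapes the curse of dimensionality. With fixed $k$, the blind phase covers every subexponential sample size.

The exponential requirement comes from the method. Polynomial threshold functions of degree $n$ have VC dimension at most $(d+1)^n$, and as $n\to\infty$ they approximate any fixed classifier on $\mathbb R^m$ in measure. Empirical risk minimization over them, with slowly growing degree, is therefore consistent once $\log N/\log d\to\infty$.

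### 3.3 Shifted Gaussians with Arbitrary Covariance

**Corollary 9.** *Let $P=\mathcal N(\theta,\Sigma)$ and $Q=\mathcal N(0,\Sigma)$, with $\Sigma$ invertible and $0<\Delta^2:=\theta^\top\Sigma^{-1}\theta=O(1)$. If $V\to\infty$ and $k\to\infty$, the estimated curve is asymptotically the true PR curve of $\mathcal N(\Delta_{\rm eff},1)$ and $\mathcal N(0,1)$, where*

$$\Delta_{\rm eff}=\frac{\theta^\top(\Sigma+h^2I)^{-1}\theta}{\sqrt{\theta^\top\Sigma(\Sigma+h^2I)^{-2}\theta+\kappa/k}}.\tag{6}$$

**Proof.** The two laws of $\ell_h(Z)$ are $\mathcal N(\pm\frac12\|\theta\|_h^2,\|\theta\|_*^2)$. We have $\|\theta\|_*\le\Delta$, and $\|\theta\|_h^2\le\Delta\|\theta\|_*$ by Cauchy–Schwarz. Hence $\varepsilon=O(\|\theta\|_*)$, which gives (A2) and the second alternative of (A3).

Along a subsequence where $\|\theta\|_*\to0$, we have $\eta_h(Z)\to\frac12$, so $\sigma^2$ may be replaced by $\kappa$ in (5). Along a subsequence where $\|\theta\|_*$ is bounded below, the term in $\xi$ is negligible with either variance. In both cases we obtain two Gaussians of equal variance and standardized separation (6). Thresholding is optimal for such a pair. ∎

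The true curve has separation $\Delta$. Nearest neighbors thus perform linear discriminant analysis with an implicit ridge penalty $h^2$. By (4), at most $4V\le\frac{16}3\log(N/k)$ eigenvalues exceed $h^2$. Only logarithmically many principal components are effectively whitened.

## 4 Consequences for the Metrics of the Literature

### 4.1 Coverage and Splitting

Coverage, in its Precision version, is the fraction of points of $\mathcal Y$ with $c_X\ge1$, computed without splitting. This is $\hat G((-\infty,\infty])$. For fixed $k$, Theorem 3 gives

$$\hat\alpha_\infty^{\rm cov}=1-\int(1-\eta_h)^{k-1}dQ+o_{\mathbb P}(1).$$

In the blind phase this tends to $1-2^{1-k}$ for every model. That is the value which Naeem et al. (2020) obtain for $P=Q$, with the center counted here among the $k$ neighbors.

Sykes et al. (2025) suggest that the negative bias of unsplit estimators can offset the positive bias of a suboptimal classifier. By Theorem 3, splitting has no asymptotic effect when $k\to\infty$. For fixed $k$ in the blind phase, the unsplit kNN curve tends to that of $1+\mathrm{Bin}(k-1,\frac12)$ against $\mathrm{Bin}(k-1,\frac12)$. This curve differs from the perfect one but does not depend on $P_0$ or $Q_0$. In that phase, any agreement with the truth is accidental.

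### 4.2 Improved Precision and Recall

Give each training point its $k$-nearest-neighbor ball within its own sample. Let $c_X(z)$ and $c_Y(z)$ now count the balls of each sample that contain $z$. Improved Precision is the fraction of $y\in\mathcal Y$ with $c_X(y)\ge1$, and Improved Recall is defined symmetrically. The iPR curve uses the classifiers $\mathbb 1\{\gamma c_X\ge c_Y\}$ and the two constant ones.

**Theorem 10 (Zero-one law).** *In model (2), let $\|\Sigma\|_{\rm op}\le1$, $D=\operatorname{tr}\Sigma^2$ and $\log N=o(D)$. Let both signals be supported in a common ball of radius $b$, with $b^4=o(D\log N)$. Let $k=N^{a+o(1)}$ with $0\le a<1$. The following limits hold in probability.*

1. *If $a<1/3$, Improved Precision and Recall tend to $0$. The iPR curve tends to $0$ without splitting, and to $\min(1,\lambda)$ with splitting.*
2. *If $a>1/3$, Improved Precision and Recall tend to $1$.*

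See Appendix D for the proof. The first case includes $P=Q$, and the second includes mutually singular pairs. In this regime the scores are determined by the hyper-parameter alone.

### 4.3 The KDE Family

The KDE score is the log-ratio of the numbers of points of $\mathcal X$ and $\mathcal Y$ in a ball of prescribed radius. When these balls are well populated, it has the same limit as kNN.

**Proposition 11.** *Assume (A1)–(A3) and $\log(k\delta^2)/\sqrt V\to\infty$. Take the squared radius $h^2\sum_j\rho_j(2-\rho_j)$. Then the KDE curve is asymptotically the curve of $\ell_h$, in the sense of Theorem 3.*

The proof is at the end of Appendix B.

## 5 Comparison with Published Experiments

Table 1 of Sykes et al. (2025) reports the intersection over union (IoU) of estimated and true PR sets for shifted Gaussians. Their split setting has $\Sigma=I_{64}$, $N=5000$ and $k\in\{4,100\}$. Equation (3) gives $\rho\approx0.365$ and $\rho\approx0.275$ respectively, and (6) becomes

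$$\Delta_{\rm eff}=\Delta\Big(1+\frac{\kappa}{k\rho^2\Delta^2}\Big)^{-1/2}.$$

The area of a PR set is

$$\tfrac12\int_0^\infty\beta_\lambda^2\,d\lambda=\mathbb E\big[\min(r,r')\big(1+\tfrac12|\log(r/r')|\big)\big],$$

where $r,r'$ are independent copies of $dQ/dP$ under $P$. For Gaussians with separation $\Delta$, this is

$$\mathrm{Area}(\Delta)=(2-\Delta^2)\bar\Phi(\Delta/\sqrt2)+\sqrt2\,\Delta\,\varphi(\Delta/\sqrt2).$$

The sets are nested, so the predicted IoU is $\mathrm{Area}(\Delta)/\mathrm{Area}(\Delta_{\rm eff})$.

| $\Delta$ | kNN, $k=4$ | Cov, $k=4$ | kNN, $k=100$ | Cov, $k=100$ |
|---|---|---|---|---|
| $1$ | 0.72 (0.71) | 0.74 (0.73) | 0.88 (0.87) | 0.93 (0.92) |
| $5/3$ | 0.51 (0.49) | 0.59 (0.55) | 0.87 (0.84) | 0.93 (0.90) |
| $7/3$ | 0.38 (0.38) | 0.51 (0.48) | 0.87 (0.84) | 0.93 (0.90) |
| $3$ | 0.31 (0.33) | 0.47 (0.48) | 0.87 (0.84) | 0.93 (0.93) |

*Table 1: Predicted IoU, with the published value in parentheses.*

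No parameter is fitted and no new simulation is used. The agreement is an empirical check, and the columns with $k=4$ apply (6) outside its hypothesis $k\to\infty$. The formula also accounts for the advantage of Cov in this experiment: at a given $k$, its score has half the sampling variance of the kNN score.

## 6 Conclusion

In the signal-plus-noise model, nearest-neighbor PR curves evaluate a blurred Bayes classifier observed through about $k$ coin flips. The blur is set by $\log(N/k)$ and the noise spectrum, and it can be read from neighbor distances. This yields the exact condition for universal consistency, explains the success of the Gaussian benchmark, and identifies regimes where the standard scores carry no information about the model.

Our analysis assumes Gaussian noise with a covariance common to both distributions. Non-Gaussian noise, signals much larger than the resolution, and the interior of the iPR curve for $k\gg N^{1/3}$ remain open.

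## Appendix A. Proof of Lemma 4

Rescale so that $h=1$, and rotate so that $\Sigma$ is diagonal. Then $1-\rho_j=1/(1+s_j)$. Write $Z=U+w$, where $w_j=\sqrt{s_j}\,\omega_j$ and the $\omega_j$ are independent standard normal variables.

### A.1 An exact formula

For $W\sim\mathcal N(0,\Sigma)$, put $T_x=\frac12\|W-x\|^2$. For $\operatorname{Re}\zeta\ge0$,

$$M_x(\zeta):=\mathbb Ee^{-\zeta T_x}=\prod_j(1+\zeta s_j)^{-1/2}\exp\Big(-\frac{\zeta x_j^2}{2(1+\zeta s_j)}\Big).\tag{7}$$

Write $M_x=M_x(1)$, which is proportional to $e^{-\|x\|_h^2/2}$. Set

$$\phi_x(y):=\frac{M_x(1+iy)}{M_x}=\prod_j(1+iy\rho_j)^{-1/2}\exp\Big(-\frac{iy(1-\rho_j)^2x_j^2}{2(1+iy\rho_j)}\Big).\tag{8}$$

The exponents have nonpositive real part, and $1+\rho_j^2y^2\ge(1+y^2)^{\rho_j^2}$. Therefore

$$|\phi_x(y)|\le\prod_j|1+iy\rho_j|^{-1/2}\le(1+y^2)^{-V/4}.\tag{9}$$

Fourier inversion of the continuous function $R\mapsto e^{-R}\mathbb P(T_x\le R)$ gives

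$$\mathbb P(T_x\le R)=e^RM_xA_x(R),\qquad A_x(R)=\frac1{2\pi}\int e^{iyR}\frac{\phi_x(y)}{1+iy}\,dy.\tag{10}$$

### A.2 Dependence of the prefactor on the signal

The exponential is $1$-Lipschitz on the left half-plane. By (8) and (9),

$$|\phi_{w+a}(y)-\phi_w(y)|\le\frac{|y|}{(1+y^2)^{V/4}}\Big(\Big|\sum_j\frac{(1-\rho_j)^2a_jw_j}{1+iy\rho_j}\Big|+\tfrac12\|a\|_h^2\Big).\tag{11}$$

Also,

$$\frac{M_{w+a}}{M_w}=\exp\Big(-\sum_j(1-\rho_j)a_jw_j-\tfrac12\|a\|_h^2\Big).\tag{12}$$

For fixed $a$, weighting the law of $w$ by (12) shifts $w_j$ by $-\rho_ja_j$. It multiplies the total mass by $\exp(\frac12\|a\|_*^2-\frac12\|a\|_h^2)\le1$. After this shift, the sum in (11) has expected modulus at most $\|a\|_*+\|a\|_*^2$. For $V>4$ we have $\int|y|(1+y^2)^{-V/4}dy=4/(V-4)$. Hence, for $V\ge8$ and a universal constant $C$,

$$\mathbb E_w\Big[\frac{M_{w+a}}{M_w}\sup_R|A_{w+a}(R)-A_w(R)|\Big]\le\frac CV\big(\|a\|_*+\|a\|_h^2\big).$$

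Taking $a=U-u$ and integrating, we obtain

$$\mathcal E:=\int\frac{M_{Z-u}}{M_w}\sup_R|A_{Z-u}(R)-A_w(R)|\,d(P_0+Q_0)(u)=O_{\mathbb P}(\varepsilon/V).\tag{13}$$

Let $g_P=\int(M_{Z-u}/M_w)\,dP_0(u)$, define $g_Q$ likewise, and put $g=g_P+g_Q$. Then $\eta_h(Z)=g_P/g$. The computation above gives $\mathbb Eg_P\le1$. Jensen's inequality and (12) give $\mathbb E(-\log g_P)_+\le2\varepsilon$. The same bounds hold for $g_Q$. Thus $\log g_P$, $\log g_Q$ and $\ell_h(Z)$ are $O_{\mathbb P}(1)$.

Let $B[R]=\{x:\|x-Z\|^2\le2R\}$. By (10), for every $R$,

$$|P(B[R])-e^RM_wg_PA_w(R)|+|Q(B[R])-e^RM_wg_QA_w(R)|\le e^RM_w\mathcal E.\tag{14}$$

The main terms cancel in $(1-\eta_h(Z))P(B[R])-\eta_h(Z)Q(B[R])$, so

$$|P(B[R])-\eta_h(Z)(P+Q)(B[R])|\le e^RM_w\mathcal E.\tag{15}$$

### A.3 Locating the radius

Expanding (8) for $|y|\le\frac12$ gives $\log\phi_w(y)=-iyr_w-\frac12V_wy^2+O(V_w|y|^3)$, where

$$r_w=\tfrac12\sum_j\rho_j\big(1+(1-\rho_j)\omega_j^2\big),\qquad V_w=\sum_j\rho_j^2\big(\tfrac12+(1-\rho_j)\omega_j^2\big).$$

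By Chebyshev's inequality, $V/2\le V_w\le2V$ with probability tending to one. On this event, substitute $y=y'/\sqrt{V_w}$ in (10). For $V\ge4$, (9) dominates the integrand by $(1+y'^2/8)^{-1}$. Dominated convergence yields

$$\sup_R\Big|\sqrt{V_w}\,A_w(R)-\varphi\Big(\frac{R-r_w}{\sqrt{V_w}}\Big)\Big|=o_{\mathbb P}(1).$$

Combine this with (13) and (14). For any possibly random $R=r_w+O_{\mathbb P}(\sqrt V)$,

$$(P+Q)(B[R])=\frac{e^RM_w\,g}{\sqrt{V_w}}\,\varphi\Big(\frac{R-r_w}{\sqrt{V_w}}\Big)(1+o_{\mathbb P}(1)).\tag{16}$$

The definition of the resolution enters through

$$-r_w-\log M_w=\tfrac12\sum_j\big(\rho_j^2\omega_j^2-\rho_j-\log(1-\rho_j)\big)=L+\chi\sqrt V,\tag{17}$$

where $\mathbb E\chi=0$ and $\mathbb E\chi^2\le\frac12$. For fixed $x$, the logarithm of (16) at $R=r_w+x\sqrt V$ is therefore $-L+(x-\chi)\sqrt V+O_{\mathbb P}(\log V)$.

Write $B_{Kk}(Z)=B[R_K]$. This ball has mass $Ke^{-L}$. Taking $x$ large and positive, then large and negative, shows that $R_K=r_w+O_{\mathbb P}(\sqrt V)$. By (16),

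$$e^{R_K}M_w=O_{\mathbb P}(\sqrt V\,k/N).\tag{18}$$

### A.4 Conclusion

The right side of (15) increases with $R$. So (13) and (18) give (a).

For (c), divide (16) at $R_K$ by (16) at $R_1$. This first shows that $R_K-R_1=O_{\mathbb P}(1)$. The ratio of the two values of $\varphi$ then tends to one, and $R_K-R_1\to\log K$ in probability.

For (b), the parallelogram identity and (7) give

$$\mathbb Ee^{-(T_x+T_{x'})/2}=\sqrt{M_xM_{x'}}\,\exp\Big(-\tfrac18\sum_j\rho_j(x_j-x_j')^2\Big).$$

Let primes denote the quantities attached to $Z'$. Apply Markov's inequality to $e^{-(T_{Z-u}+T_{Z'-u})/2}$, then Cauchy–Schwarz in $u$. The $(P+Q)$-mass of the intersection is at most

$$\exp\Big(-\tfrac18\sum_j\rho_j(Z_j-Z_j')^2\Big)\big(e^{R_K}M_wg\cdot e^{R_K'}M_{w'}g'\big)^{1/2}.$$

Given the signals, the first factor has expectation at most $\prod_j(1+\rho_js_j/2)^{-1/2}\le(3/2)^{-V/2}$, because $s_j\ge\rho_j$. The second factor is $O_{\mathbb P}(\sqrt V\,k/N)$ by (18). This proves (b). ∎

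## Appendix B. Proofs of Lemma 5 and Proposition 11

By passing to subsequences, we may assume that $k$ is constant or tends to infinity, and that $k\delta^2$ tends to zero or is bounded below.

### B.1 Reduction to two test points

Let $Z,Z'$ be two distinct test points from $P$, with scores $S,S'$. The argument for $Q$ is identical. For any fixed tolerance $\iota>0$, we construct independent scores $S^*,S^{*\prime}$ of law $F^*$ such that

$$\limsup_N\ \sup_J\mathbb P\big(\mathbb 1_J(S)\ne\mathbb 1_J(S^*)\big)\le\iota,\tag{19}$$

and likewise for the primed pair.

Expanding the square then gives $\sup_J\mathbb E(\hat F(J)-F^*(J))^2\to0$. For each $n$, the quantiles of $F^*$ provide at most $2n+2$ half-lines such that every $J$ lies between two of them whose masses differ by at most $1/n$. Hence $d_K(\hat F,F^*)\to0$ in probability. The statement on curves follows from (1), which gives

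$$|\hat\alpha_\lambda-\alpha^*_\lambda|\le\lambda\,d_K(\hat F,F^*)+d_K(\hat G,G^*).$$

### B.2 The coupling

Fix a large $K$ and write $B=B_{Kk}(Z)$ and $B'=B_{Kk}(Z')$. The events $Z'\in B$ and $Z\in B'$ have probability $O(k/N)$.

Condition on $Z,Z'$. The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$ (Barbour and Hall, 1984), and $(P+Q)(B\cup B')\le2Kk/N$. We may therefore replace the training points in $B\cup B'$, other than $Z$ and $Z'$, by independent Poisson processes of intensities $NP$ and $NQ$. The cost in probability is $O(k/N)$.

Let $n_X(t),n_Y(t)$ count these points in $B_t(Z)$, and define $n_X',n_Y'$ for $Z'$. When computing the primed counts, replace the points in $B\cap B'$ by an independent copy. The resulting change is a centered process with independent increments, whose final variance is $o_{\mathbb P}(k)$ by (b). By Doob's inequality it is uniformly $o_{\mathbb P}(\sqrt k)$. For constant $k$, it is zero with probability tending to one.

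After this replacement we can write, for $t\le Kk$,

$$n_X(t)=\Pi_X\big(NP(B_t(Z))\big),\qquad n_Y(t)=\Pi_Y\big(NQ(B_t(Z))\big),$$

and similarly with primes. The four processes $\Pi$ are unit-rate Poisson processes, independent of each other and of $(Z,Z')$. With $\eta=\eta(Z)$, set

$$n_X^*(t)=\Pi_X(\eta t),\qquad n_Y^*(t)=\Pi_Y((1-\eta)t),\qquad t\ge0.$$

The jumps of this pair spell an i.i.d. word with parameter $\eta$. Prepend the test point's own letter if there is no splitting, and let $S^*$ be the score. Define $S^{*\prime}$ in the same way. These two scores are independent with law $F^*$.

### B.3 Constant $k$

Cut $[0,Kk]$ into $n$ equal intervals. By (a), the counts and the starred counts agree at all endpoints with probability tending to one. Both $n_X+n_Y$ and $n_X^*+n_Y^*$ are unit-rate Poisson processes. Except with probability $O(K^2k^2/n)$, neither jumps twice in one interval. Letting $n\to\infty$, we see that the two words agree up to time $Kk$ with probability tending to one.

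Since $\ell(Z)=O_{\mathbb P}(1)$, this part of the word determines the score with probability at least $1-\iota$ when $K$ is large. This proves (19).

### B.4 Growing $k$

We work on the event $\min(\eta,1-\eta)>2/K$, which has probability at least $1-\iota$ for large $K$. Put $b_X(x)=(\Pi_X(kx)-kx)/\sqrt k$, and define $b_Y$ likewise. By Donsker's theorem these processes converge to independent Brownian motions. In particular, they are asymptotically equicontinuous. By (a), uniformly for $x\le K$,

$$n_X(kx)=k\eta x+\sqrt k\,b_X(\eta x)+O_{\mathbb P}(k\delta)+o_{\mathbb P}(\sqrt k).$$

The same holds for $n_Y$, with $1-\eta$ and $b_Y$. The remainder absorbs the resampling and the prepended letter. Uniformly for $\frac12\le x\le K$, it follows that

$$\log\frac{n_X(kx)}{n_Y(kx)}=\ell(Z)+\frac{\Xi(x)}{\sqrt k}+O_{\mathbb P}(\delta)+o_{\mathbb P}(k^{-1/2}),\tag{20}$$

where

$$\Xi(x)=\frac{b_X(\eta x)}{\eta x}-\frac{b_Y((1-\eta)x)}{(1-\eta)x}.$$

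The starred counts satisfy the same expansions without the terms in $\delta$.

The counts $n_X+n_Y$, $n_X$ and $n_Y$ reach $k$ at $x=1$, $1/\eta$ and $1/(1-\eta)$ respectively, up to $o_{\mathbb P}(1)$. The kNN score is the left side of (20) at the first of these times. The Cov score is its average at the other two. By equicontinuity,

$$S-S^*=O_{\mathbb P}(\delta)+o_{\mathbb P}(k^{-1/2}).\tag{21}$$

Given $Z$, the process $\Xi$ is asymptotically Gaussian with covariance $[\eta(1-\eta)\max(x,x')]^{-1}$. So $\sqrt k(S^*-\ell(Z))$ is asymptotically $\mathcal N(0,\sigma^2(\eta))$, with $\sigma^2$ as in (5). This convergence holds in $d_K$, uniformly for $\eta$ in compact subsets of $(0,1)$. It proves the representation (5).

If $k\delta^2\to0$, the difference (21) is $o_{\mathbb P}(k^{-1/2})$. By conditional normality, $S^*$ falls in any given interval of length $o(k^{-1/2})$ with uniformly vanishing probability. This gives (19).

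If $k\delta^2$ is bounded below, both scores equal $\ell(Z)+O_{\mathbb P}(\delta)$. The second alternative of (A3) holds, and it extends by covering to intervals of length $O(\delta)$. This gives (19) again. ∎

### B.5 Proof of Proposition 11

In the notation of Appendix A, the KDE ball is $B[R]$ with $R=\mathbb Er_w=r_w+O_{\mathbb P}(\sqrt V)$. By (16) and (17), its mass is $(k/N)e^{O_{\mathbb P}(\sqrt V)}$. By (13), (15) and (16), the share of $P$ in this mass is $\eta_h(Z)+O_{\mathbb P}(\delta)$.

Since $\ell_h(Z)=O_{\mathbb P}(1)$, both binomial counts have means of larger order than $\delta^{-2}$. The KDE score is therefore $\ell_h(Z)+O_{\mathbb P}(\delta)$. As $k\delta^2\to\infty$, the second alternative of (A3) holds. It gives (19) with $S^*=\ell_h(Z)$, and Section B.1 concludes. ∎

## Appendix C. Proof of Theorem 7

Write $Z=(v,w)$, where $v\in\mathbb R^m$ has law $\mu_0=(P_0+Q_0)/2$. For a signal vector $a$ we have $\|a\|_*=0$ and $\|a\|_h=\|a\|/h$. Moreover,

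$$\ell_h(Z)=\log\int e^{-\|u-v\|^2/2h^2}dP_0(u)-\log\int e^{-\|u-v\|^2/2h^2}dQ_0(u).$$

### C.1 Linear and blind phases

In both phases $L/D\to0$. By (4), $L\ge\frac34D/(1+h^2)^2$, so $h\to\infty$. Then (3) gives

$$h^4\sim\frac{3D}{4L},\qquad V\sim\frac{4L}3\to\infty,\qquad\varepsilon=O(h^{-2}).$$

By dominated convergence, $h^2\ell_h(Z)\to\langle\theta,v\rangle+c$ for every $v$, where $c=\frac12\int\|u\|^2d(Q_0-P_0)$. In particular, $\eta_h(Z)\to\frac12$.

If $kL/D$ is bounded, then $k\delta^2=O(1/V)$. If $\tau=\infty$, then $h^2\ell_h(Z)$ has an atomless limit and $h^2\delta\to0$. So (A3) holds in all cases, and Theorem 3 applies.

In the linear phase $k\to\infty$. Multiplied by $h^2$, the score (5) converges in law to $\langle\theta,v\rangle+c+\sqrt{3\kappa/(4\tau)}\,\xi$. The limit laws have no atoms, so convergence holds in $d_K$. Increasing affine maps do not change the curve of a score. This proves item 2.

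In the blind phase, $\sqrt k\,\ell_h(Z)\to0$. Along subsequences with $k\to\infty$, the score (5) multiplied by $\sqrt k$ tends to $\sqrt\kappa\,\xi$ in both classes. Along subsequences with constant $k$, both $F^*$ and $G^*$ tend in total variation to the law of the score of a fair word. This proves item 3.

### C.2 Sufficiency in item 1

Assume $L/D\to\infty$. Let $H(R)=\mathbb P(T_w\le R\mid w)$, where $T_w=\frac12\|W-w\|^2$ and $W\sim\mathcal N(0,\Gamma)$. The set $\{(W,R):T_w\le R\}$ is convex. So $H$ is log-concave, by Prékopa's theorem on marginals of log-concave functions.

Given $w$, let $\bar R$ be the mean of $T_w$. Its variance is $\varsigma^2=D/2+w^\top\Gamma w=O_{\mathbb P}(D)$. Formula (7) gives $\log M_w(t)\le-t\bar R+t^2\varsigma^2/2$ for $t\ge0$. Hence $H(\bar R-x)\le e^{-x^2/2\varsigma^2}$ for $x\ge0$. Cantelli's inequality gives $H(\bar R+\varsigma)\ge\frac12$.

If $H(R)=e^{-l}$ with $l\ge2$, concavity shows that the slope of $\log H$ to the left of $R$ is at least

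$$\frac{l-\log2}{\varsigma(1+\sqrt{2l})}\ge\frac{\sqrt l}{4\varsigma}.$$

Set $\vartheta=\sqrt{L/2}/(4\varsigma)$, which tends to infinity in probability. For large $N$,

$$H(R)\le e^{-L/2}\quad\Longrightarrow\quad H(R-x)\le e^{-\vartheta x}H(R)\ \text{ for all }x\ge0.\tag{22}$$

Now $P(B[R])=\int H(R-\frac12\|u-v\|^2)\,dP_0(u)$, and likewise for $Q$. Fix $K,r>0$. Almost surely, $c_r:=\mu_0\{u:\|u-v\|\le r\}>0$. For $B[R]\subset B_{Kk}(Z)$,

$$2c_rH(R-r^2/2)\le(P+Q)(B[R])\le Ke^{-L}.$$

So (22) applies at $R-r^2/2$ for large $N$. The part of the ball where $\|u-v\|>2r$ has mass at most

$$2H(R-2r^2)\le c_r^{-1}e^{-3\vartheta r^2/2}\,(P+Q)(B[R]).\tag{23}$$

This is a uniformly vanishing fraction of the total.

On the remaining part, the weight of $u$ is a nonincreasing function of $\|u-v\|$. It is thus a mixture of indicators of balls centered at $v$ with radius at most $2r$. By the Besicovitch differentiation theorem, for $\mu_0$-almost every $v$, the ratio $P_0/(P_0+Q_0)$ on these balls tends to $\eta_0(v):=\frac{dP_0}{d(P_0+Q_0)}(v)$ as $r\to0$. Letting $N\to\infty$ and then $r\to0$ gives

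$$\sup_{t\le Kk}|NP(B_t(Z))-t\,\eta_0(v)|=o_{\mathbb P}(k).\tag{24}$$

Suppose also that $k\to\infty$. For each fixed $x$, Chebyshev's inequality and (24) show that the two class counts in $B_{kx}(Z)$, divided by $k$, tend to $x\eta_0(v)$ and $x(1-\eta_0(v))$. The counts are monotone in $x$. So both scores converge in probability, in $[-\infty,\infty]$, to $\ell_0=\log\frac{\eta_0}{1-\eta_0}$.

The classifier $\mathbb 1\{S\ge-\log\lambda\}$ thus agrees asymptotically with the Bayes rule wherever $\ell_0\ne-\log\lambda$. Elsewhere the decision does not affect the risk. Its excess risk therefore vanishes, and no classifier has risk below $\alpha_\lambda$. Given the training set, the Dvoretzky–Kiefer–Wolfowitz inequality shows that test risks approach true risks uniformly in $J$. Hence $\hat\alpha_\lambda\to\alpha_\lambda$.

### C.3 Necessity of $L/D\to\infty$

For $0<s\le h$, we have $\psi(s/(s+h^2))/s^2\ge\frac32(h+h^2)^{-2}$. For $h<s\le1$, the same ratio is at least $\psi(1/(1+h))$. Both bounds diverge as $h\to0$. So along a subsequence where $L/D$ is bounded, $h\ge h_0$ for some $h_0>0$. By (4), $L\le\frac34(1+h_0^{-2})V$, which gives (A1).

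Place the signals on the first axis. Let $P_0$ be uniform on $[\frac b4,\frac b2]\cup[\frac{3b}4,b]$, and let $Q_0$ be uniform on the rest of $[0,b]$. Then $\alpha_1=0$, the means differ by $b/4$, and $\varepsilon\le b^2/h^2$.

The derivative $h^2\partial_v\ell_h$ is the difference of the means of $P_0$ and $Q_0$ after reweighting by $e^{-(u-v)^2/2h^2}$. These weights lie in $[e^{-b^2/2h_0^2},1]$. For $b$ small enough, it follows that $h^2\partial_v\ell_h\ge b/8$ on $[0,b]$ for all $h\ge h_0$. Hence $\sup_x\mathbb P(|\ell_h(Z)-x|\le\delta)\le16/\sqrt V$, and Theorem 3 applies.

Changing a letter from $\mathtt Y$ to $\mathtt X$ cannot decrease either score. So in the blurred experiment, $f(v)=\mathbb P(S^*\in J\mid v)$ is nondecreasing for every $J$. The two middle intervals give

$$\int(1-f)\,dP_0+\int f\,dQ_0\ge\tfrac12\big(1-f(b/2)\big)+\tfrac12f(b/2)=\tfrac12.$$

Thus $\hat\alpha_1\ge\frac12-o_{\mathbb P}(1)$.

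### C.4 Necessity of $k\to\infty$

It remains to treat a subsequence with constant $k$ and $L/D\to\infty$. Choose $\mu_0$ atomless, with $\eta_0$ equal to $\frac13$ and $\frac23$ on two sets of mass $\frac12$. Equation (24) gives hypothesis (a) of Lemma 5. The signal coordinates of $Z$ and $Z'$ are almost surely distinct. When they are more than $4r$ apart, (23) bounds the mass of the intersection of the two balls. Letting $r\to0$ gives (b).

In the limit experiment, the word begins with $(\mathtt{XY})^k$ with probability $(2/9)^k$ for either value of $\eta_0$. This prefix determines the score. On that event, any threshold rule disagrees with the Bayes rule on one of the two sets. Therefore $\hat\alpha_1\ge\alpha_1+\frac13(2/9)^k-o_{\mathbb P}(1)$. ∎

## Appendix D. Proof of Theorem 10

Put $\Lambda=\sqrt{D\log N}$ and

$$\Psi(w,w')=\tfrac12(\|w'\|^2-\operatorname{tr}\Sigma)-\langle w,w'\rangle.$$

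For sample points $x,x'$ with noise components $w,w'$,

$$\tfrac12\|x-x'\|^2=\tfrac12(\|w\|^2+\operatorname{tr}\Sigma)+\Psi(w,w')+o_{\mathbb P}(\Lambda),\tag{25}$$

uniformly over all pairs. Indeed, a Gaussian union bound shows that the terms involving signals are $O_{\mathbb P}(b^2+b\sqrt{\log N})=o_{\mathbb P}(\Lambda)$.

By Laurent and Massart (2000, Lemma 1), $|w^\top\Sigma w-D|\le2\sqrt{Dt}+2t$ with probability at least $1-2e^{-t}$. Taking $t=2\log N$, all sample points satisfy $w^\top\Sigma w=D(1+o(1))$ with probability tending to one. For such $w$, an independent $W\sim\mathcal N(0,\Sigma)$ and $t\to0$,

$$\log\mathbb Ee^{t\Psi(w,W)}=\sum_j\Big(-\frac{\log(1-ts_j)+ts_j}2+\frac{t^2s_jw_j^2}{2(1-ts_j)}\Big)=\tfrac34t^2D(1+o(1)).$$

Take $t$ proportional to $\sqrt{\log N/D}$. The Gärtner–Ellis theorem at speed $\log N$ gives, for fixed $y>0$,

$$\mathbb P\big(\Psi(w,W)\le-y\Lambda\big)=N^{-y^2/3+o(1)}.\tag{26}$$

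This holds along every sequence of such $w$, hence uniformly.

Next, let $z$ be a point from $P$ or $Q$, independent of $\mathcal X$, with noise component $w'$. Then $\|w'\|^2-\operatorname{tr}\Sigma=O_{\mathbb P}(\sqrt D)$. Given $w'$, its scalar products with the $N$ noise components $w_x$ of $\mathcal X$ are independent centered Gaussians of variance $D(1+o_{\mathbb P}(1))$. Therefore

$$\min_{x\in\mathcal X}\Psi(w_x,w')=-(\sqrt2+o_{\mathbb P}(1))\Lambda.\tag{27}$$

**Case $a<1/3$.** Choose $y$ with $\sqrt2<y<\sqrt{3(1-a)}$. By (26), for each center $x$, the number of other points of $\mathcal X$ with $\Psi\le-y\Lambda$ is binomial with mean at least $kN^c$, for some $c>0$. By Chernoff's bound and a union bound, all these numbers exceed $k$ with probability tending to one. By (25) and (27), $z$ then lies outside every ball of $\mathcal X$, with probability tending to one.

**Case $a>1/3$.** Choose $y$ with $\sqrt{3(1-a)}<y<\sqrt2$. The same binomial means are now at most $kN^{-c}$. Since $k$ is polynomially large, all the counts are below $k/2$ with probability tending to one. By (25) and (27), $z$ then lies in the ball of the center attaining the minimum, with probability tending to one.

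The same holds with $\mathcal X$ and $\mathcal Y$ exchanged. Markov's inequality turns these statements into the claimed limits of Improved Precision and Recall.

Finally, let $a<1/3$. With splitting, all but a vanishing fraction of the test points have $c_X=c_Y=0$. Every classifier of the family is constant on them, so the curve tends to $\min(1,\lambda)$. Without splitting, each point lies in its own ball, and all but a vanishing fraction lie in no ball of the other sample. The classifier with $\gamma=1$ then has vanishing empirical errors, so the curve tends to $0$. ∎
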